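\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eE}{\tilde{\mathbb{E}}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\eCC}{\tilde{\mathbf{C}}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\pimin}{\pi_{\min}}

\title{A Short Proof of Source Identification\\ for Mixtures of Product Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gordon, Mazaheri, Rabani and Schulman (COLT 2021) proved that the parameters of
a mixture of $k$ product distributions on $n$ bits can be recovered from
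approximate multilinear moments in $2^{O(k^2)}n^{O(k)}$ arithmetic operations,
provided that enough of the bits are $\zeta$-separated. We give a short proof of
their theorem. Each mixture component is read off from the solutions of two
systems of $k$ linear equations, and the error analysis rests on a single
inequality about such solutions. It uses no bootstrapping of moments, no tensor
decomposition theorem and no eigenvector perturbation theorem. The proof needs
only $2k-1$ separated bits, and bounds the loss in accuracy by
$\pimin^{-2}\,(O(1)/(k\zeta))^{4k-3}$, where $\pimin$ is a lower bound on the
mixture weights.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper gives a short, elementary proof of the main theorem of Gordon,
Mazaheri, Rabani and Schulman~\cite{GMRS21}. Their theorem concerns a mixture of
$k$ product distributions on $n$ bits whose multilinear moments are known to
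within a sufficiently small $\eps$. If $3k-3$ of the bits are $\zeta$-separated,
it recovers the parameters to within
$\eps\,\pimin^{-O(\log k)}\zeta^{-O(k^2\log k)}$, in $2^{O(k^2)}n^{O(k)}$
arithmetic operations. With $2k-1$ separated bits the error is
$\eps\,\pimin^{-k}\zeta^{-O(k^3)}$. We treat both cases by one argument, with the
same runtime and with error $\eps\,\pimin^{-2}\zeta^{-O(k)}$.

In this problem the bits $X_1,\dots,X_n$ become independent once we condition on
an unobserved label $H\in\{1,\dots,k\}$. To \emph{identify the source} is to
approximate the weights $\pi_j=\Pr[H=j]$ and the biases
$\mm_{ij}=\Pr[X_i=1\mid H=j]$, up to renaming the labels. A bit $X_i$ is
\emph{$\zeta$-separated} if $|\mm_{ij}-\mm_{i\ell}|\ge\zeta$ whenever
$j\ne\ell$. The algorithm is not told which bits are separated.

The weaker task of finding some mixture with nearly the right distribution was
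solved by Feldman, O'Donnell and Servedio~\cite{FOS08} and by Chen and
Moitra~\cite{CM19}. Tahmasebi, Motahari and Maddah-Ali~\cite{TMM18} showed that
exact statistics determine the source when $2k-1$ bits are separated, and that
fewer may not suffice. The quantitative proof in~\cite{GMRS21} builds
``synthetic'' copies of one bit and bootstraps them into its higher moments. It
passes these to a robust form of Prony's method~\cite{GMRS20}, and then follows
the error through several matrix inversions.

The simplest earlier proof that we know, and the closest to ours, is due to
Gordon, Jahn, Mazaheri, Rabani and Schulman~\cite{GJMRS24}. It already achieves
error $\eps\,\pimin^{-O(1)}\zeta^{-O(k)}$ from $2k-1$ separated bits, in time
$2^{O(k)}n^{O(k)}$. It projects two moment matrices onto empirical singular
subspaces and applies the tensor decomposition of~\cite{LRA93}, whose robustness
it imports from Bhaskara, Charikar, Moitra and Vijayaraghavan~\cite{BCMV14}. It
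then inverts the perturbed eigenvector matrices. If the separated bits are
unknown, it selects among many candidate models by comparing their statistics
with the input.

Our contribution is to replace these stages, and the imported theorems, by one
inequality with a proof of a few lines (Lemma~\ref{lem:main}). That inequality
locates the biases of one bit, shows that a simple test accepts separated bits,
and bounds the output error for any bits that the test accepts. Beyond basic
linear algebra, the correctness proof uses only the intermediate value theorem.
The runtime bound also uses standard routines for counting and approximating the
roots of a univariate polynomial.

The idea is easiest to see with exact moments. Split $2k-1$ separated bits into a
single bit $X_p$ and two groups $S,T$ of size $k-1$. Given a number $t$, look for
a polynomial $f$ in the bits of $S$ such that $(X_p-t)f$ cannot be told apart
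from a constant $c$ by its moments against the bits of $T$. This condition is
linear in $(f,c)$, and it forces
\[ (\mm_{pj}-t)\,\E[f\mid H=j]=c\qquad\text{for every }j. \]
So $f$ is a synthetic version of the reciprocal $c/(X_p-t)$. At $t=\mm_{pj}$ we
get $c=0$, and $f$ has mean zero in every component except the $j$th. For the
bits outside $S$, weighting by $f$ then amounts to conditioning on $H=j$, and the
parameters of that component are ratios of observable quantities.
Lemma~\ref{lem:main} says that the displayed equation remains approximately true
when the moments are approximate.

Several ingredients come from earlier work. The idea of imitating a conditional
mean by a combination of monomials in other bits is from~\cite{GMRS21}, as is the
plan of an exhaustive search guarded by two tests. The determinantal equation
that supplies the values of $t$ goes back to latent structure analysis (see
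Anderson~\cite{And54}), and it also underlies~\cite{LRA93,GJMRS24}. Solving a
linear system at an approximate root is a step of Wielandt's inverse iteration
(see~\cite{Ips97}), and the largest-coordinate argument in Lemma~\ref{lem:roots}
is Gershgorin's. Section~\ref{sec:core} combines the classical maximal-volume
argument (see~\cite{GTZ97,FOS08}) with the rank-one test tensors
of~\cite{GJMRS24}, written as products of linear factors. (Luo and
Yang~\cite{LY26} have since proved a general singular value inequality for
Khatri--Rao products, which we do not need.) Our one addition in that section is
to choose the factors greedily. This gains a factorial, so that for
$\zeta=\Theta(1/k)$ the loss in accuracy is $2^{O(k)}\pimin^{-2}$, where the bound
of~\cite{GJMRS24} gives $k^{O(k)}\pimin^{-O(1)}$.

\section{Preliminaries and main theorem}\label{sec:pre}

\paragraph{Notation}
Throughout, $k\ge2$ and $\pi_j\ge\pimin>0$ for all $j$. For $R\subseteq[n]$ let
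$X_R=\prod_{i\in R}X_i$. For a family $\calA$ of subsets of $[n]$, let
$\MM[\calA]$ be the $|\calA|\times k$ matrix whose $(A,j)$ entry is
$\prod_{i\in A}\mm_{ij}$. We write $\sigma_k$ for the $k$th largest singular value.

Given a multilinear polynomial $f=\sum_R x_RX_R$ with real coefficients, put
\[ \|f\|_1=\sum_R|x_R|,\qquad f_j=\E[f\mid H=j]. \]
Then $\E[f]=\sum_j\pi_jf_j$ and $|f_j|\le\|f\|_1$. If $f$ and $g$ have no variable
in common, then $(fg)_j=f_jg_j$ and $\|fg\|_1=\|f\|_1\|g\|_1$.

\paragraph{The empirical moments}
The input consists of numbers $\eE[X_R]$, for $|R|\le 2k-1$, each within $\eps$ of
$\E[X_R]$. We extend $\eE$ by linearity. Every multilinear $f$ of degree at most
$2k-1$ then satisfies
\begin{equation}\label{eq:noise}
 |\eE[f]-\E[f]|\le\eps\|f\|_1 .
\end{equation}

\paragraph{Main theorem}
Define
\begin{equation}\label{eq:const}
 \Lambda=\frac{(4/\zeta)^{k-1}}{(k-1)!},\qquad
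 \tau=\frac{\pimin}{3k^2\Lambda^2},\qquad
 K=\frac{k^2}{\tau},\qquad
 L=\frac{250K^2}{\zeta}.
\end{equation}
A $\zeta$-separated bit can exist only if $\zeta\le1/(k-1)$, so $\Lambda\ge1$ and
$K\ge1/\pimin$. Since $(k-1)!\ge(k/e)^{k-1}$, we have
$L\le\pimin^{-2}\,(O(1)/(k\zeta))^{4k-3}$.

\begin{theorem}\label{thm:main}
Suppose that at least $2k-1$ of the $n$ bits are $\zeta$-separated and that
$0<\eps\le1/L$. Given $k,\zeta,\pimin,\eps$ and the empirical moments,
Algorithm~\ref{alg} returns $\tilde\pi$ and $\tilde\mm$ such that, after renaming
the labels,
\[ |\tilde\mm_{ij}-\mm_{ij}|\le L\eps\quad\text{and}\quad
   |\tilde\pi_j-\pi_j|\le L\eps\,\pi_j\qquad\text{for all }i\in[n],\ j\in[k]. \]
It uses $2^{O(k^2)}n^{2k-1}$ arithmetic operations, or $2^{O(k^2)}+k^{O(1)}n$ if
some $2k-1$ bits are known to be $\zeta$-separated. In either case a further
$k^{O(1)}\log\log(1/\eps)$ operations are spent on the roots of one polynomial.
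\end{theorem}

This contains all three parts of Theorem~1 of~\cite{GMRS21}.\footnote{We follow
two conventions of that paper. Constants are absorbed into powers of $\zeta$,
which presumes $\zeta\le1/2$; this is automatic for $k\ge3$, and for $k=2$ one may
decrease $\zeta$. Also, the additive $\log\log(1/\eps)$ term, which appears in its
runtime analysis too, is left out of the headline bounds.}
Indeed, $L\le\pimin^{-2}\zeta^{-O(k)}$. This is at most the loss factor
$\pimin^{-O(\log k)}\zeta^{-O(k^2\log k)}$ of its part~(i), which assumes
$3k-3\ge2k-1$ separated bits. It is also at most the loss factor
$\pimin^{-k}\zeta^{-O(k^3)}$ of its part~(iii), which assumes $2k-1$. In each case
the input accuracy demanded there is the reciprocal of the loss factor, as it is
here. Part~(ii) asks for runtime $2^{O(k^2)}n$ when all bits are separated, and
then any $2k-1$ of them serve as the known set.

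\section{Algorithm}\label{sec:alg}

\paragraph{Further definitions}
A \emph{frame} consists of an index $p\in[n]$, disjoint sets
$S,T\subseteq[n]\setminus\{p\}$ of size $k-1$, and families
$\calA\subseteq2^S$ and $\calB\subseteq2^T$ of size $k$. With rows indexed by
$A\in\calA$ and columns by $B\in\calB$, let
\[ \CC=\bigl(\E[X_AX_B]\bigr),\qquad
   \eCC=\bigl(\eE[X_AX_B]\bigr),\qquad
   q(t)=\det\bigl(\eE[(X_p-t)X_AX_B]\bigr). \]
Conditioning on $H$ gives
\begin{equation}\label{eq:factor}
 \CC=\MM[\calA]\operatorname{diag}(\pi)\,\MM[\calB]^{\mathsf T}.
\end{equation}
If the input is exact, the matrix defining $q$ factors in the same way, with
$\pi_j(\mm_{pj}-t)$ in place of $\pi_j$. In that case
\begin{equation}\label{eq:exact}
 q(t)=\det\CC\cdot\prod_{j=1}^k(\mm_{pj}-t).
\end{equation}

\subsection{Synthetic reciprocals}
Fix a frame and a real number $t$. A \emph{solution at $t$} is a pair
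$(f,c)\ne(0,0)$, with $f=\sum_{A\in\calA}x_AX_A$ and $c\in\mathbb R$, such that
\begin{equation}\label{eq:system}
 \eE\bigl[\bigl((X_p-t)f-c\bigr)X_B\bigr]=0\qquad\text{for all }B\in\calB .
\end{equation}
These are $k$ homogeneous linear equations in $k+1$ unknowns, so a solution exists
at every $t$. If $q(t)=0$, there is one with $c=0$. A \emph{mirror solution} is
defined in the same way with $(S,\calA)$ and $(T,\calB)$ exchanged. The exchange
transposes $\CC$ and $\eCC$ and leaves $q$ unchanged, so whatever we prove about
solutions holds for mirror solutions too.

\begin{algorithm}[ht]
\caption{Source identification when some $2k-1$ bits are $\zeta$-separated}\label{alg}
\begin{algorithmic}[1]
\State Go through the frames until one passes both of these tests:
\Statex \qquad (a) $\sigma_k(\eCC)\ge2\tau$;
\Statex \qquad (b) $q$ has $k$ real roots, pairwise more than $\zeta/2$ apart.
\State Compute real numbers $t_1,\dots,t_k$ within $\eps$ of these $k$ roots.
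\For{$j=1,\dots,k$}
 \State Find any solution $(f,c)$ and any mirror solution $(g,c')$ at $t_j$.
 \State $\tilde\mm_{ij}\gets\eE[X_if]\,/\,\eE[f]$ for $i\notin S$, \ and \
        $\tilde\mm_{ij}\gets\eE[X_ig]\,/\,\eE[g]$ for $i\in S$.
 \State $\tilde\pi_j\gets\eE[f]\,\eE[g]\,/\,\eE[fg]$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Runtime}\label{sec:runtime}
We count arithmetic operations and comparisons on real numbers. There are at most
$2^{2k^2}n^{2k-1}$ frames. If $2k-1$ separated bits are known, we split them into
$p,S,T$ arbitrarily and search only over $\calA$ and $\calB$.

Testing a frame takes $k^{O(1)}$ operations. Test~(a) asks whether
$\eCC\eCC^{\mathsf T}-4\tau^2I$ is positive semidefinite, and if it passes then $q$
has degree exactly $k$. The resultant $\operatorname{Res}_t(q(t),q(t+s))$ is then a
polynomial of degree $k^2$ in $s$ whose roots are the differences of the roots of
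$q$. Both polynomials are obtained by evaluating determinants and interpolating.
Test~(b) asks that $q$ have $k$ distinct real roots and that the resultant have
none in $(0,\zeta/2]$. Sturm sequences decide this, since they count the distinct
real roots of a degree-$d$ polynomial in an interval with $d^{O(1)}$ operations
(see~\cite{BPR06}).

Line~2 is executed once, and by Lemma~\ref{lem:roots} below the roots lie in
$[-2,2]$. If the roots of a degree-$d$ polynomial have modulus at most $2$, then
for $\eps\le1/4$ all of them can be approximated to within $\eps$ in
$d^{O(1)}\log\log(1/\eps)$ operations (Renegar~\cite{Ren87}). We keep the real
parts of the approximations. (Plain bisection would also do, with $\log$ in place
of $\log\log$.) The final loop takes $k^{O(1)}n$ operations.

\section{Analyzing the algorithm}\label{sec:analysis}

Put $\delta=K^2\eps$. The hypothesis $\eps\le1/L$ says that $\delta\le\zeta/250$.
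Call a frame \emph{stable} if $\sigma_k(\CC)\ge\tau$; this property does not depend
on the input. The operator norm of $\eCC-\CC$ is at most $k\eps\le k/K\le\tau$, so
\begin{equation}\label{eq:sv}
 |\sigma_k(\eCC)-\sigma_k(\CC)|\le\tau .
\end{equation}
In particular, every frame that passes test~(a) is stable.

\subsection{The main inequality}

\begin{lemma}\label{lem:main}
In a stable frame, let $(f,c)$ be a solution at $t$, and let
$w=\max_j\pi_j|f_j|$. Then $w>0$, $\|f\|_1\le Kw$, and
\begin{equation}\label{eq:main}
 \bigl|(\mm_{pj}-t)f_j-c\bigr|\le\delta\bigl((1+|t|)\,w+|c|\bigr)
 \qquad\text{for all }j\in[k].
\end{equation}
\end{lemma}

\begin{proof}
For any $h=\sum_{A\in\calA}x_AX_A$, the row vector $x\CC$ has entries $\E[hX_B]$.
Hence
\begin{equation}\label{eq:coef}
 \|h\|_1\le\sqrt k\,\|x\|_2\le\frac{\sqrt k}{\tau}\,\|x\CC\|_2
 \le\frac k\tau\,\max_{B\in\calB}|\E[hX_B]| .
\end{equation}
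Since $|\E[fX_B]|\le\sum_j\pi_j|f_j|\le kw$, taking $h=f$ gives $\|f\|_1\le Kw$.

Now let $r=(X_p-t)f-c$. By~\eqref{eq:factor} the matrix $\MM[\calA]$ is invertible,
so we may instead choose $h$ with $h_j=r_j$ for all $j$. Neither $h$ nor $r$ involves
a bit of $T$, so $\E[hX_B]=\E[rX_B]$. By \eqref{eq:system} and~\eqref{eq:noise},
this has absolute value at most $\eps\|r\|_1$. Thus~\eqref{eq:coef} gives
\[ |r_j|\le\|h\|_1\le K\eps\,\|r\|_1\le K\eps\bigl((1+|t|)Kw+|c|\bigr), \]
which implies~\eqref{eq:main}. Finally, $w=0$ would give $f=0$ and
$|c|\le\delta|c|$, and so $(f,c)=(0,0)$.
\end{proof}

\subsection{Locating the roots}

\begin{lemma}\label{lem:roots}
In a stable frame, every real root $\lambda$ of $q$ satisfies
$|\lambda-\mm_{pj}|\le3\delta\pi_j$ for some $j$. If moreover $X_p$ is
$\zeta$-separated, then the frame passes test~(b).
\end{lemma}

\begin{proof}
Take a solution $(f,0)$ at $\lambda$ and an index $j$ with $\pi_j|f_j|=w$.
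By~\eqref{eq:main}, the distance $d=|\lambda-\mm_{pj}|$ satisfies
$d\le\delta\pi_j(1+|\lambda|)\le\delta\pi_j(2+d)$. Hence $d\le3\delta\pi_j$.

Suppose that $X_p$ is $\zeta$-separated, and fix $j$. The two points
$\mm_{pj}\pm\zeta/4$ are more than $3\delta$ away from every $\mm_{p\ell}$. By the
first claim, $q$ is nonzero at both points for \emph{every} input that is accurate
to within $\eps$. So its signs there do not change as we move the input along a
line segment to the exact moments. For exact moments the two signs are opposite,
by~\eqref{eq:exact}. Therefore $q$ has a root in each of the $k$ open intervals
$(\mm_{pj}-\zeta/4,\ \mm_{pj}+\zeta/4)$, and points of different intervals are more
than $\zeta/2$ apart.
\end{proof}

\subsection{Recovering the parameters}

The next lemma makes no assumption about which bits are separated.

\begin{lemma}\label{lem:output}
For any frame that passes both tests, the output of Algorithm~\ref{alg} is well
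defined and satisfies the error bounds of Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
Let $\lambda_j$ be the root approximated by $t_j$. Lemma~\ref{lem:roots} assigns a
label to each root. Different roots get different labels, because they are more
than $\zeta/2>6\delta$ apart. Rename the labels so that
$|\lambda_j-\mm_{pj}|\le3\delta\pi_j$ for all $j$. Now fix $j$. Since
$\eps=\delta/K^2\le\delta\pi_j$, we have
\[ |t_j-\mm_{pj}|\le4\delta\pi_j,\qquad |t_j|\le2,\qquad
   |t_j-\mm_{p\ell}|\ge\zeta/2-4\delta\ge\zeta/4\quad(\ell\ne j). \]

Rescaling $(f,c)$ does not affect the output, so assume $w=1$.
Inequality~\eqref{eq:main} at index $j$ gives $|c|\le4\delta+\delta(3+|c|)$, so
$|c|\le8\delta\le1$. At an index $\ell\ne j$ it then gives
$(\zeta/4)|f_\ell|\le|c|+4\delta\le12\delta$. In particular $|f_\ell|<1$, so the
maximum defining $w$ is attained at $j$. After a change of sign if necessary,
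\[ f_j=1/\pi_j,\qquad |f_\ell|\le48\delta/\zeta\quad(\ell\ne j),\qquad \|f\|_1\le K. \]
The same holds for $g$. If $Z=1$, or $Z=X_i$ with $i\notin S$, it follows that
\[ \E[Zf]=Z_j+\sum_{\ell\ne j}\pi_\ell Z_\ell f_\ell,\qquad
   \E[fg]=\frac1{\pi_j}+\sum_{\ell\ne j}\pi_\ell f_\ell g_\ell , \]
and likewise for $\E[Zg]$ when $Z=1$ or $Z=X_i$ with $i\in S$. Each sum is at most
$48\delta/\zeta$ in absolute value. By~\eqref{eq:noise}, passing from $\E$ to $\eE$
changes each left side by at most $K^2\eps=\delta$.

Put $\eta=50\delta/\zeta=L\eps/5\le1/5$. We have shown that $\eE[f]$, $\eE[g]$ and
$\pi_j\eE[fg]$ are within $\eta$ of $1$, and that the numerator of $\tilde\mm_{ij}$
is within $\eta$ of $\mm_{ij}\in[0,1]$. So no denominator vanishes, and
\[ |\tilde\mm_{ij}-\mm_{ij}|\le\frac{2\eta}{1-\eta}\le L\eps,\qquad
   \Bigl|\frac{\tilde\pi_j}{\pi_j}-1\Bigr|\le\frac{3\eta+\eta^2}{1-\eta}\le L\eps .
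   \qedhere \]
\end{proof}

\section{The core stability bound}\label{sec:core}

It remains to show that some frame passes the tests.

\begin{theorem}\label{thm:core}
If $S$ is a set of $k-1$ bits, each $\zeta$-separated, then some family
$\calA\subseteq2^S$ of size $k$ has $\sigma_k(\MM[\calA])\ge1/(k\Lambda)$.
\end{theorem}

\begin{proof}
Fix a label $j$. Match the bits of $S$, one at a time, to the $k-1$ other labels,
as follows. Suppose that $s$ of these labels are still unmatched when we reach
bit $i$. Together with $j$ they give $s+1$ biases of $X_i$, which span an interval
of length at least $s\zeta$. So we can match $i$ to an unmatched label $\ell(i)$
with $|\mm_{ij}-\mm_{i\ell(i)}|\ge s\zeta/2$. The multilinear polynomial
\[ h=\prod_{i\in S}\frac{X_i-\mm_{i\ell(i)}}{\mm_{ij}-\mm_{i\ell(i)}} \]
then has $h_j=1$, has $h_\ell=0$ for $\ell\ne j$, and has
$\|h\|_1\le\prod_{s=1}^{k-1}4/(s\zeta)=\Lambda$. Let its coefficients form the
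$j$th row of a $k\times2^{k-1}$ matrix $P$. Doing this for every $j$ gives
$P\,\MM[2^S]=I$.

In particular $\MM[2^S]$ has rank $k$. Choose $\calA\subseteq2^S$ of size $k$ to
maximize $|\det\MM[\calA]|$. By Cramer's rule and maximality, all entries of
$W=\MM[2^S]\,\MM[\calA]^{-1}$ lie in $[-1,1]$. Hence the entries of
$\MM[\calA]^{-1}=PW$ are at most $\Lambda$ in absolute value, and its operator
norm is at most $k\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Split $2k-1$ separated bits into $p,S,T$ in any way, and take $\calA$ and $\calB$
from Theorem~\ref{thm:core}. By~\eqref{eq:factor},
$\sigma_k(\CC)\ge\pimin/(k\Lambda)^2=3\tau$. This frame passes test~(a)
by~\eqref{eq:sv}, and test~(b) by Lemma~\ref{lem:roots}. So the search succeeds, and
Lemma~\ref{lem:output} applies to whichever frame it finds. The operations were
counted in Section~\ref{sec:runtime}.
\end{proof}

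\appendix
\section{A faster search}

This appendix is not needed for Theorem~\ref{thm:main}. It shows that the same
analysis also gives the runtime of~\cite{GJMRS24}: the factor $2^{O(k^2)}$ can be
replaced by $2^{O(k)}$, at the price of multiplying $L$ by $64^k$.

Use $\tau'=8^{-k}\tau$ in place of $\tau$ in test~(a) and in the definitions of $K$,
$L$ and stability. Section~\ref{sec:analysis} goes through unchanged. For each
$p,S,T$, run $k$ steps of Gaussian elimination on
$G=(\eE[X_AX_B])_{A\subseteq S,\,B\subseteq T}$, always pivoting on an entry of
largest absolute value, and skip the triple if a pivot is zero. Test only the frame
whose families $\calA,\calB$ are the pivot rows and columns.

We check that this frame passes when all the bits of $p,S,T$ are separated. By the
proof of Theorem~\ref{thm:main}, some $k\times k$ submatrix of $G$ has
$\sigma_k\ge2\tau$, so $\sigma_k(G)\ge2\tau$. Before each step, the remaining Schur
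complement, padded with zeros, differs from $G$ by a matrix of rank less than $k$.
Its operator norm is therefore at least $2\tau$, and the pivot is at least
$2\tau/2^{k-1}$ in absolute value. The selected submatrix factors as
$\eCC=U_1DU_2$, where $D$ is the diagonal matrix of pivots and $U_1,U_2$ are unit
triangular with entries in $[-1,1]$. By back substitution, the absolute row and
column sums of $U_1^{-1}$ and $U_2^{-1}$ are at most $2^{k-1}$, and hence so are their
operator norms. Thus $\sigma_k(\eCC)\ge2\tau/8^{k-1}\ge2\tau'$. The frame passes
test~(a), and then test~(b) by Lemma~\ref{lem:roots}.

\end{document}
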